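\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{Prior Tails and the Cost of Learning in Dirichlet Bandits with Unbounded Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $K$ independent arms yields observations from an unknown distribution with a Dirichlet process prior. The prior mean distributions need only have finite first moments. We keep the priors fixed, assume that no arm is surely the best, and let the effective horizon $n$ of a nonincreasing regular discount sequence tend to infinity. We show that the Bayes regret is asymptotically a sum of two explicit terms. One is a multiple of $\log^2 n$, as in the parametric theory of Lai (1987). The other is the price of guarding against large payoffs that have not yet been seen, and is governed by the right tails of the prior means. It follows that (i) the regret is $O(\log^2 n)$ if and only if every right tail has a finite exponential moment; (ii) Pareto tails of index $\gamma>1$ give regret of order $n^{1/(\gamma+1)}$, with an explicit constant; (iii) the regret is always $o(\sqrt n)$. For uniform discounting we also find how often an optimal strategy pulls an inferior arm whose tail contributes to the leading order.

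{\bf Keywords:} Bayes regret; Dirichlet bandits; gamma process; Gittins index; heavy tails.

{\bf MSC 2020:} Primary 62L05, 62C10; Secondary 62L15, 60G57.
\end{abstract}

\section{Introduction}
In a bandit problem an experimenter pulls one of $K\ge 2$ arms at each stage and receives the resulting observation as a payoff. The payoff at stage $t$ has weight $a_t$, and $W(A)$ denotes the largest expected total that a strategy can achieve under the discount sequence $A=(a_1,a_2,\ldots)$. In a {\it Dirichlet bandit}, arm $i$ produces independent draws from a distribution $P_i$, and the $P_i$ have independent Dirichlet process priors ${\rm DP}(M_iF_i)$ (Ferguson 1973). Here $M_i>0$ is the prior weight, and the prior mean $F_i$ is a distribution on $\mathbf R$ with a finite first moment $\mu_i$. Put
$$\theta_i=\int x\,dP_i(x),\qquad \theta^*=\max_i\theta_i,\qquad \Delta_i=\theta^*-\theta_i,\qquad n=\sum_t a_t.$$
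The cost of having to learn the $P_i$ is the {\it Bayes regret}
$$R(A)=nE\theta^*-W(A).$$
We call $A$ {\it admissible} if $1=a_1\ge a_2\ge\cdots\ge0$, $n<\infty$, and $A$ is regular (Berry and Fristedt 1979), that is, the tail sums $g_t=\sum_{j\ge t}a_j$ satisfy $g_{t+1}^2\ge g_tg_{t+2}$. Examples are uniform discounting over $n$ stages and geometric discounting with factor $1-1/n$.

Dirichlet bandits go back to Clayton and Berry (1985) and Chattopadhyay (1994). Assuming only first moments, Yu (2011) proved that $W$ rises when a prior mean moves up in the increasing convex order, and falls when a prior weight grows. These comparisons give the direction in which the prior acts. We ask, under the same moment assumption, how large the cost of learning is and which features of the prior determine it.

For one-parameter exponential families with suitably regular priors, Lai (1987) showed that the Bayes regret is asymptotic to an explicit multiple of $\log^2n$. Related work includes Burnetas and Katehakis (2003) on one-armed bandits, Kaufmann (2018) on Bayesian index rules, and Atsidakou et al.\ (2023) on finite-time bounds. This theory rests on the principle that an inferior arm is pulled about $\log n/I$ times, where $I$ is the Kullback--Leibler divergence to the nearest distribution that would make it the best (Lai and Robbins 1985; Burnetas and Katehakis 1996). The principle gives no answer when $F_i$ is unbounded above. A small atom far to the right then raises the mean as much as we like at almost no cost in divergence, so $I=0$. For posterior sampling with Dirichlet process priors and sub-Gaussian noise, Vashishtha and Maillard (2025) give an upper bound of order $\sqrt n$.

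Our main result (Theorem~\ref{thm1}) is an asymptotic formula for $R(A)$ that needs no boundedness, smoothness or tail regularity of the $F_i$. Its first term comes from nearly tied arms and is the counterpart of Lai's formula. Its second term comes from arms that look clearly inferior but may conceal a rare large payoff. The second term is negligible for bounded payoffs, matches the first in order at exponential tails, and dominates for the heavier tails of Corollary~\ref{coro2}. The $\log^2n$ rate holds exactly when the right tails have an exponential moment (Corollary~\ref{coro1}). Theorem~\ref{thm2} gives the sample size that takes the place of $\log n/I$. Section~3 reduces the problem to a sequential test on a single arm, and Sections~4 and~5 analyze that test.

We shall rely on the gamma representation of ${\rm DP}(MF)$. Let $\mathcal G$ be a gamma process with intensity $MF$, so that
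\begin{equation}
\label{laplace}
E\exp\Big(-\int g\,d\mathcal G\Big)=\exp\Big(-M\int\log(1+g)\,dF\Big)
\end{equation}
for bounded $g$ with $\inf g>-1$. The total mass $G$ is ${\rm Gamma}(M,1)$ and is independent of $P=\mathcal G/G\sim{\rm DP}(MF)$. The posterior after $X_1,\ldots,X_k$ is represented in the same way by $\mathcal G+\sum_{j\le k}\xi_j\delta_{X_j}$, where the $\xi_j$ are independent standard exponential variables. Marginally, $X_{k+1}$ is a fresh draw from $F$ with probability $M/(M+k)$ and repeats an earlier value otherwise. We write $x^\pm=\max(\pm x,0)$ and $Pf=\int f\,dP$.

\section{Regret asymptotics}
For an arm with prior ${\rm DP}(MF)$ and random mean $\theta$, let $Z=G\theta=\int x\,d\mathcal G$, and define
\begin{equation}
\label{Ldef}
h(y)=E(Z-y)^+,\qquad \phi_t(y)=y+\frac{t\,h(y)}{y},\qquad L(t)=\inf_{y>0}\phi_t(y),\quad t\ge0.
\end{equation}
A subscript $i$ refers to arm $i$. To interpret $L$, suppose an arm with gap $\Delta$ is dropped after $k$ pulls. The pulls have cost $y=k\Delta$. The unseen part of the distribution overturns this deficit roughly when $Z>y$, and the expected loss from that possibility is about $nh(y)/k$. The total is $\phi_{n\Delta}(y)$.

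Let $\lambda_i=\max_{j\ne i}\theta_j$ and
$$c=\frac12\sum_{i=1}^K M_i\,{\rm Cov}\big(\theta_i,\,1_{\{\theta_i>\lambda_i\}}\big).$$
If some $\Delta_i$ vanishes almost surely then $R(A)=0$, so we exclude this case.

\begin{theorem}
\label{thm1}
Fix $K$ and the priors. Assume that each $F_i$ has a finite first moment and that $\Pr(\Delta_i>0)>0$ for all $i$. Then, as $n\to\infty$, uniformly over admissible $A$ with sum $n$,
\begin{equation}
\label{main}
R(A)=(c+o(1))\log^2n+(1+o(1))\sum_{i=1}^K E\,L_i(n\Delta_i).
\end{equation}
\end{theorem}

The strategy that attains (\ref{main}) in our proof is a Gittins index rule. It depends on $A$ only through $n$, and settles on one arm after at most $Kn/\log n$ stages. The assumptions of Theorem~\ref{thm1} remain in force for the rest of this section. We first record the properties of $L$ that we need.

\begin{lemma}
\label{lem1}
If $\Pr(Z>0)>0$ and $t>0$, then $\phi_t$ has a unique minimizer $y(t)$, and
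\begin{equation}
\label{excess}
\phi_t(w)\ge L(t)+(w-y(t))^2/w,\qquad w>0.
\end{equation}
In the remaining cases $L(t)=0$, and we put $y(t)=0$. Always $y(t)\le L(t)\le2y(t)$. If $f$ is either $L$ or $y$, then $f(t)$ increases, $f(t)/\sqrt t$ decreases to zero, and
\begin{align}
\label{scale}
\min(1,x)f(n)\le f(nx)&\le\max(1,x)f(n),\qquad x\ge0,\\
\label{lip}
|f(nz^+)-f(nx^+)|&\le L(n)\big(|z-x|/\delta+1_{\{|x|\le\delta\}}\big),\qquad x,z\in\mathbf R,\ \ 0<\delta\le1.
\end{align}
\end{lemma}
\begin{proof}
Assume $\Pr(Z>0)>0$, the other case being trivial. The function $H(y)=E[Z;Z>y]$ is positive and continuous on $[0,\infty)$ and decreases to zero. As $\phi_t'(y)=1-tH(y)/y^2$, the minimizer solves $y^2=tH(y)$. Hence $y(t)$ increases to infinity and $y(t)/\sqrt t$ decreases to zero. Since $h\le H$, we have $y\le L\le2y$. Comparing $\phi_t'(w)$ with $1-y(t)^2/w^2$ on either side of $y(t)$ and integrating gives (\ref{excess}). For $x\ge1$ we have $\phi_{xt}(\sqrt x\,y)\le\sqrt x\,\phi_t(y)$, so $L(t)/\sqrt t$ decreases.

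Thus $f(t)$ increases and $f(t)/t$ decreases, which gives (\ref{scale}). If $x>\delta$, the same two facts bound the left side of (\ref{lip}) by $|z-x|f(nx)/x\le|z-x|L(n)/\delta$. If $|x|\le\delta$, it is at most $L(n)\max(1,z)\le L(n)(1+|z-x|)$. If $x<-\delta$, it is zero unless $z>0$, in which case $\max(1,z)\le|z-x|/\delta$.
\end{proof}

\begin{corollary}
\label{coro1}
We always have $R(A)=o(\sqrt n)$. We have $R(A)=O(\log^2n)$ if and only if, for every $i$, $\int e^{ux}dF_i(x)<\infty$ for some $u>0$. If these integrals are finite for all $u>0$, then $R(A)=(c+o(1))\log^2n$.
\end{corollary}

\begin{corollary}
\label{coro2}
Let $\rho_1,\ldots,\rho_K>0$ and $p_i=\Pr(\Delta_i>0)$.

{\rm (i)} If $-\log(1-F_i(x))\sim x/\rho_i$ as $x\to\infty$ for every $i$, then
$$R(A)\sim\Big(c+\frac14\sum_i\rho_ip_i\Big)\log^2n.$$

{\rm (ii)} If $-\log(1-F_i(x))\sim(x/\rho_i)^\gamma$ for every $i$, where $0<\gamma<1$, then
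$$R(A)\sim\gamma\Big(\frac{\log n}{\gamma+1}\Big)^{1+1/\gamma}\sum_i\rho_ip_i.$$

{\rm (iii)} If $1-F_i(x)\sim(x/\rho_i)^{-\gamma}$ for every $i$, where $\gamma>1$, then
$$R(A)\sim\frac{\gamma+1}{\gamma}\sum_i\Big(\frac{\Gamma(\gamma+1)M_i\rho_i^\gamma\,n}{\gamma-1}\Big)^{1/(\gamma+1)}E\Delta_i^{1/(\gamma+1)}.$$
\end{corollary}

\begin{proof}[Proof of Corollaries \ref{coro1} and \ref{coro2}]
By (\ref{scale}), $EL_i(n\Delta_i)$ lies between two positive multiples of $L_i(n)$, and $L_i(n\Delta_i)/L_i(n)$ is dominated by $\max(1,\Delta_i)$. It is therefore enough to study $L$ for one arm. Lemma~\ref{lem1} gives $L(n)=o(\sqrt n)$.

For $\gamma,\rho,y>0$ put
$$\psi(y)=\min_{x>0}\big\{(x/\rho)^\gamma+y/x\big\}=(\gamma+1)\big(y/(\gamma\rho)\big)^{\gamma/(\gamma+1)}.$$
Let $X\sim F$ be independent of $G$. Jensen's inequality gives $h(y)\le E(GX-y)^+$. Suppose $E\exp\{u(X^+/\rho)^\gamma\}<\infty$ for all $u<1$. Since $\psi(GX^+)\le(X^+/\rho)^\gamma+G$, we get $E\exp\{u\psi(GX^+)\}<\infty$ for all $u<1$, and so $\log h(y)\le-(1-o(1))\psi(y)$. Taking $y=(1+\epsilon)\psi^{-1}(\log t)$ in (\ref{Ldef}) yields
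\begin{equation}
\label{weib}
L(t)\le(1+o(1))\,\psi^{-1}(\log t),\qquad \psi^{-1}(\log t)=\gamma\rho\Big(\frac{\log t}{\gamma+1}\Big)^{1+1/\gamma}.
\end{equation}
With $\gamma=1$ this proves the sufficiency claim and the last claim of Corollary~\ref{coro1}.

For lower bounds write $Z=Z_+-Z_-$, where $Z_\pm=\int x^\pm d\mathcal G$ are independent. Jensen's inequality gives $h(y)\ge\Pr(Z_+>y+EZ_-+1)$. For $x>0$ we have $Z_+\ge x\,\mathcal G((x,\infty))$, and a gamma variable with shape $p\le1$ exceeds $z\ge1$ with probability at least $pe^{-z-1}/(z+1)$. Therefore
\begin{equation}
\label{hlow}
\log h(y)\ge\log(1-F(x))-(1+o(1))\,y/x\qquad\text{as } x\to\infty,\ y/x\to\infty.
\end{equation}
In cases (i) and (ii), the minimizing $x$ in the definition of $\psi$ gives $\log h(y)\sim-\psi(y)$. Then $th(y)/y$ exceeds a positive power of $t$ for all $y\le(1-\epsilon)\psi^{-1}(\log t)$, and (\ref{weib}) is an asymptotic equality.

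If $F$ has no exponential moment on the right, there are $x_j\to\infty$ and $\sqrt{x_j}\le z_j=o(x_j)$ with $1-F(x_j)\ge e^{-z_j}$. By (\ref{hlow}), $h(x_jz_j)\ge e^{-3z_j}$ for large $j$. Hence $L(e^{4z_j})\ge\min\{x_jz_j,\ e^{z_j}/(x_jz_j)\}=x_jz_j$, which is not $O(z_j^2)$. This proves necessity in Corollary~\ref{coro1}.

In case (iii), the L\'evy measure of $Z_+$ has tail
$$M\int_0^\infty(1-F(y/u))\,u^{-1}e^{-u}\,du\sim M\Gamma(\gamma)(y/\rho)^{-\gamma}.$$
An infinitely divisible law on $[0,\infty)$ whose L\'evy measure has a regularly varying tail has an asymptotically equal tail (Embrechts, Goldie and Veraverbeke 1979). By dominated convergence, subtracting the independent $Z_-$ does not affect this. Thus $H(y)\sim\gamma h(y)\sim M\Gamma(\gamma+1)\rho^\gamma y^{1-\gamma}/(\gamma-1)$, and $y^2=tH(y)$ gives
\begin{equation}
\label{pareto}
y(t)\sim\Big(\frac{\Gamma(\gamma+1)M\rho^\gamma\,t}{\gamma-1}\Big)^{1/(\gamma+1)},\qquad L(t)\sim\frac{\gamma+1}{\gamma}\,y(t).
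\end{equation}
This proves (iii).
\end{proof}

{\bf Remark 1.} Taking $\gamma$ near 1 in (iii) shows that the exponent $1/2$ in Corollary~\ref{coro1} cannot be lowered. The polynomial rates do not come from heavy tails of the $P_i$ themselves. Indeed $P|f|<\infty$ almost surely whenever $\int\log(1+|f|)\,dF<\infty$ (Feigin and Tweedie 1989), so almost every $P_i$ has all exponential moments. The regret is caused by payoffs that the experimenter cannot rule out.

The next result complements the prior weight ordering of Yu (2011). With identical light-tailed priors, a larger weight lowers the value, and in the long run it also raises the regret.

\begin{corollary}
\label{coro3}
Suppose all arms have prior ${\rm DP}(MF)$, where $F$ is nondegenerate with mean $\mu$ and $\int e^{ux}dF(x)<\infty$ for all $u>0$. Then
$$R(A)\sim\frac M2\,(E\theta^*-\mu)\log^2n,$$
and the coefficient of $\log^2n$ is strictly increasing in $M$.
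\end{corollary}
\begin{proof}
The $\theta_i$ have no atoms (Lemma~\ref{lem2} below), so $c=M(E\theta^*-\mu)/2>0$. Under weight $\tilde M>M$ the means can be written as $\tilde\theta_i=B_i\theta_i+(1-B_i)\theta_i'$. Here $B_i\sim{\rm Beta}(M,\tilde M-M)$, $\theta_i'$ is a mean under weight $\tilde M-M$, and all these variables are independent. Then $E[\tilde M(\tilde\theta_i-\mu)\mid\theta_i]=M(\theta_i-\mu)$, and we apply Jensen's inequality to the maximum. The inequality is strict because, given $\theta_1,\ldots,\theta_K$, each $\tilde\theta_i$ is strictly the largest with positive probability.
\end{proof}

Our second theorem concerns the optimal strategy itself.

\begin{theorem}
\label{thm2}
Consider uniform discounting over $n$ stages, and an arm $i$ for which $\log^2n+\sum_jL_j(n)=O(L_i(n))$. Let $N_i$ be the number of pulls of arm $i$ under an optimal strategy, or under any strategy with regret $(1+o(1))R(A)$. Then, conditionally on $\Delta_i>0$,
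$$\frac{\Delta_iN_i}{y_i(n\Delta_i)}\to1\quad\text{in probability}.$$
\end{theorem}

The condition holds for every arm in each case of Corollary~\ref{coro2}. For Pareto tails, (\ref{pareto}) shows that $N_i$ is asymptotically a constant times $n^{1/(\gamma+1)}\Delta_i^{-\gamma/(\gamma+1)}$. To first order, the sample size depends on $P_i$ only through its mean. Theorem~\ref{thm2} is proved at the end of Section~5.

\section{Reduction to a single arm}
From now on $n$ is large and $m=\lfloor n/\log n\rfloor$. Consider one arm, with observations $X_1,X_2,\ldots$, and a number $\lambda$. Put $d=\lambda-\theta$. The {\it risk} of a stopping time $0\le\tau\le m$ is
$$E[d^+\tau]+nE[d^-;\tau<m].$$
Thus we pay for each pull of an arm worse than $\lambda$, and for abandoning an arm better than $\lambda$. Let $J(\lambda)$ be the infimum of the risk, and define
\begin{gather*}
s(\lambda)=ME[\theta-\mu;\,\theta>\lambda],\qquad T_n=\log^2n+L(n),\\
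\tilde J(\lambda)=\tfrac12s(\lambda)\log^2n+EL(nd^+).
\end{gather*}
By (\ref{scale}), $\tilde J(\lambda)=O((1+|\lambda|)T_n)$ uniformly in $\lambda$.

\begin{proposition}
\label{prop1}
{\rm (i)} There is a sequence $\epsilon_n\to0$ such that $J(\lambda)\le\tilde J(\lambda)+\epsilon_n(1+|\lambda|)T_n$ for all $\lambda$. {\rm (ii)} For each fixed $\lambda$, $J(\lambda)\ge\tilde J(\lambda)-o(T_n)$.
\end{proposition}

If $F$ is a point mass then $J=s=0$ and $L(n)=O(\log n)$, so both parts hold. The nondegenerate case occupies Sections~4 and~5.

\begin{proof}[Proof of Theorem \ref{thm1}]
We have $\Delta_i=(\lambda_i-\theta_i)^+$, and $\lambda_i$ is independent of $\theta_i$. Hence
$$\sum_iE\tilde J_i(\lambda_i)=c\log^2n+\sum_iEL_i(n\Delta_i).$$
By (\ref{scale}), $L_i(n)=O(EL_i(n\Delta_i))$. It is therefore enough to show that $R(A)$ differs from $\sum_iE\tilde J_i(\lambda_i)$ by $o(\log^2n+\sum_iL_i(n))$.

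(i) {\it Lower bound.} Fix a strategy. Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ stages, and put
$$u_t=\sum_iE\big[\Delta_i\min(N_i(t),m)\big],\qquad v_t=\sum_iE\big[(\theta_i-\lambda_i)^+;\,N_i(t)<m\big].$$
Given the distributions and the entire observation sequences of the other arms, and any randomization, $\min(N_i(t),m)$ is a stopping time for arm $i$. Hence $u_t+nv_t\ge\bar J$, where $\bar J=\sum_iEJ_i(\lambda_i)$.

Call a stage {\it early} if the chosen arm has had fewer than $m$ previous pulls. There are at most $Km$ early stages, and their contribution to the regret is $\sum_ta_t(u_t-u_{t-1})$. If $\theta_i>\lambda_i$, then every other stage with $N_i(t)<m$ costs at least $a_t(\theta_i-\lambda_i)$. The stages with $N_i(t)<m$ form an initial segment and $a_t$ is nonincreasing, so the regret is at least
\begin{equation}
\label{split}
\sum_t(a_t-a_{t+1})u_t+\sum_{t>Km}a_tv_t.
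\end{equation}
The sequence $\bar v_t=\min(v_t,\bar J/n)$ is nonincreasing, and $u_t\ge\bar J-n\bar v_t$. Thus (\ref{split}) is at least
$$(1-Km/n)\bar J+\sum_t\big[a_t-n(a_t-a_{t+1})\big]\bar v_t.$$
The first $j$ brackets sum to $na_{j+1}-g_{j+1}$. This is nonnegative, because regularity gives $g_{t+1}\le(g_2/g_1)g_t=(1-1/n)g_t$ for all $t$. Summation by parts now shows $R(A)\ge(1-Km/n)\bar J$. Proposition~\ref{prop1}(ii) and dominated convergence give the required lower bound.

(ii) {\it Upper bound.} We modify each arm so that it stops learning after $m$ pulls. After $k$ pulls its state consists of its first $\min(k,m)$ observations. The next pull pays the posterior mean given that state, clipped to a bounded interval. Discount geometrically with factor $\beta=1-1/n$. Take the interval so large that clipping changes the expected total payoff of any strategy by at most 1.

We use two classical facts about independent Markov arms with bounded payoffs and geometric discounting. First, each arm has an index, a function of its state, such that always pulling an arm of largest index is optimal (Gittins and Jones 1974). Second, there are independent bounded variables $Y_i$ such that arm $i$ together with a constant arm $\lambda$ has value $nE\max(Y_i,\lambda)$ for all $\lambda$, and the $K$ arms together have value $nE\max_iY_i$. This is the product formula of Whittle (1980).

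Apply the index rule of the modified arms, with a fixed order for ties, in the original bandit. Let $\bar\Delta_t$ be the expected gap of the arm pulled at stage $t$. When an arm is pulled for the $(m+1)$st time no state changes, so that arm is pulled forever. Hence $\bar\Delta_t$ is constant for $t>Km$, and
\begin{align*}
R(A)&\le\sum_{t\le Km}\bar\Delta_t+n\bar\Delta_{Km+1}\le\beta^{-Km}\sum_t\beta^{t-1}\bar\Delta_t\\
&\le\beta^{-Km}\big(nE\theta^*-nE\max_iY_i+1\big).
\end{align*}
Take the $Y_i$ independent of the $\theta_i$, and exchange $\theta_i$ for $Y_i$ one arm at a time. As $\beta^{-Km}\to1$, we obtain
\begin{equation}
\label{tele}
R(A)\le(1+o(1))\Big(1+\sum_iEr_i(\lambda_i')\Big),
\end{equation}
where $\lambda_i'=\max(Y_1,\ldots,Y_{i-1},\theta_{i+1},\ldots,\theta_K)$ and
$$r_i(\lambda)=nE\max(\theta_i,\lambda)-nE\max(Y_i,\lambda).$$

To bound $r_i$, drop the subscript and let $\hat\theta_k$ be the posterior mean after $k$ observations. Given a stopping time $\tau\le m$, pull the arm $\tau$ times. Afterwards take $\lambda$ forever if $\tau<m$, and the better of $\hat\theta_m$ and $\lambda$ if $\tau=m$. This shows
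$$-1\le r(\lambda)\le J(\lambda)+n\big[E(\theta-\lambda)^+-E(\hat\theta_m-\lambda)^+\big]+1.$$
Jensen's inequality, applied conditionally on $P$, gives
$$mE(\theta-\lambda)^+\le E\Big(\sum_{j\le m}(X_j-\lambda)\Big)^+\le(M+m)E(\hat\theta_m-\lambda)^++M|\mu-\lambda|.$$
So the bracket above is at most $2ME|\theta-\lambda|/m$. By Proposition~\ref{prop1}(i),
\begin{equation}
\label{rbound}
-1\le r(\lambda)\le\tilde J(\lambda)+(1+|\lambda|)\,o(T_n)\quad\text{uniformly in }\lambda.
\end{equation}

In particular $E\max(Y,\lambda)\to E\max(\theta,\lambda)$ for every $\lambda$. Taking $\lambda$ below the clipping interval shows $|EY-\mu|\le1/n$. Hence $Y\to\theta$ in law and $E|Y|\to E|\theta|$. We can therefore couple $\lambda_i'$ with $\lambda_i$, independently of $\theta_i$, so that $E|\lambda_i'-\lambda_i|\to0$. If $F_i$ is nondegenerate, then $s_i$ is bounded and continuous and $\theta_i$ has no atoms (Lemma~\ref{lem2}). Together with (\ref{lip}) this gives
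$$E\tilde J_i(\lambda_i')=E\tilde J_i(\lambda_i)+o(\log^2n+L_i(n)).$$
If $F_i$ is degenerate, both expectations are $O(\log n)$. The upper bound now follows from (\ref{tele}) and (\ref{rbound}).
\end{proof}

\section{Upper bound for a single arm}
In this section and the next, $F$ is nondegenerate. Two difficulties arise from assuming only a first moment. The density of $\theta$ may be unbounded, and the variance $\sigma^2$ of $P$ may have infinite expectation. Lemma~\ref{lem2} shows that the law of $\theta$ weighted by $\sigma^2$ is nevertheless well behaved.

Let $f(x)=\max(-b,\min(x,b))$, with $b$ so large that $f$ is nondegenerate under $F$. Define the tilted distribution $dP^t=e^{tf}dP/Pe^{tf}$ and the covariance
$$C=C(P)=\frac12\iint(x-z)(f(x)-f(z))\,dP(x)\,dP(z).$$
The integrand is nonnegative, and almost surely
\begin{equation}
\label{Cfacts}
0<{\rm Var}_P(f)\le C\le\sigma^2,\qquad \frac{d}{dt}\theta(P^t)=C(P^t),\qquad \Big|\frac{d}{dt}\log C(P^t)\Big|\le4b.
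\end{equation}
By (\ref{laplace}), the law of $e^{tf}\mathcal G$ has density $\exp\{-tMFf-\int(e^{-tf}-1)\,d\mathcal G\}$ with respect to that of $\mathcal G$. Integrating out $G$ gives, for bounded or nonnegative $\Phi$,
\begin{equation}
\label{quasi}
E\Phi(P^t)=E\big[\Phi(P)\,e^{-tMFf}(Pe^{-tf})^{-M}\big].
\end{equation}
The factor multiplying $\Phi(P)$ is at most $e^{2Mb|t|}$. This quasi-invariance is known; see Tsilevich, Vershik and Yor (2001) and Handa (2002).

\begin{lemma}
\label{lem2}
The mean $\theta$ has no atoms, the function $s$ is continuous and vanishes at $\pm\infty$, and
\begin{equation}
\label{stein}
E[\sigma^2g(\theta)]=\int g(x)s(x)\,dx\quad\text{for all measurable } g\ge0.
\end{equation}
For every $\epsilon>0$ one can choose $b$ and $\eta\in(0,1)$ so that, for all such $g$,
\begin{equation}
\label{tight}
E\big[(\sigma^2-C1_{\{\eta\le C\le1/\eta\}})\,g(\theta)\big]\le\epsilon\int g(x)\,dx.
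\end{equation}
\end{lemma}
\begin{proof}
Let $g$ be continuous with compact support, and let $\chi$ be smooth with $0\le\chi\le1$ and $|\chi'|\le2$. Differentiate (\ref{quasi}) at $t=0$ for $\Phi(P)=\chi(\log C)\int_{-\infty}^\theta g$. This is justified by (\ref{Cfacts}) and the integrable bound $C\le2b\int|x|\,dP$. We obtain
$$E[C\chi(\log C)g(\theta)]=\int g(x)\,E\big[M(Pf-Ff)\chi(\log C)-D\chi'(\log C);\ \theta>x\big]\,dx,$$
where $D$ is the derivative of $\log C(P^t)$ at zero, so $|D|\le4b$. This is an identity between measures, so it holds for all measurable $g\ge0$.

For $\chi=1$, the density on the right differs from $s(x)$ by at most $2M\int|z-f(z)|\,dF(z)$. As $b\to\infty$ this bound tends to zero and $C$ increases to $\sigma^2$, which proves (\ref{stein}). Since $\sigma^2>0$, it follows that $\theta$ has no atoms. The properties of $s$ then follow from its definition.

Now fix $b$ so that the bound just used is at most $\epsilon/2$. Take $\chi(x)=1$ for $|x|\ge|\log\eta|$ and $\chi(x)=0$ for $|x|\le|\log\eta|-1$. The density on the right is at most $(2M+8)b\Pr(|\log C|>|\log\eta|-1)$, which is below $\epsilon/2$ for small $\eta$. Adding the two bounds gives (\ref{tight}).
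\end{proof}

Let $\mathcal F_k$ be generated by $X_1,\ldots,X_k$, and put
$$S_k=\sum_{j\le k}(\lambda-X_j),\qquad V_k=\sum_{j\le k}(X_j-\lambda)^2,\qquad U_k=\max_{j\le k}|X_j-\lambda|.$$
In the gamma representation of the posterior, the total mass has mean $M+k$ and is independent of the normalized measure. Consequently
\begin{equation}
\label{post}
(M+k)E[d^-\mid\mathcal F_k]=E'(Z-\lambda G-S_k+D_k)^+,\qquad D_k=\sum_{j\le k}(\xi_j-1)(X_j-\lambda),
\end{equation}
where $E'$ averages over a fresh copy of $(Z,G)$ and the $\xi_j$, with the data fixed. We also note that
\begin{equation}
\label{Gtail}
E(G-4\log n)^+=O(n^{-2}).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop1}(i)]
Call a quantity {\it negligible} if it is $(1+|\lambda|)o(T_n)$ uniformly in $\lambda$. Put
$$k_0=\lceil\log n\rceil,\qquad \ell_k=\log\frac{n\log n}{k},\qquad y_k=y(nS_k^+/k).$$
For $1\le k\le m$ we have $1\le\ell_k\le2\log n$. Let $\tau$ be the first $k\in[k_0,m]$ at which
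\begin{equation}
\label{stop}
S_k>\sqrt{2\ell_kV_k}+\ell_kU_k+y_k+4|\lambda|\log n,
\end{equation}
with $\tau=m$ if there is none. The first term is a self-normalized form of the boundary of Lai (1987). The term $y_k$ protects against unseen payoffs.

{\it Step 1: two approximations.} The expected number of fresh draws among $X_1,\ldots,X_m$ is $O(\log n)$. For every $x>0$, therefore, $E\max_{j\le m}|X_j|\le x+O(\log n)E(|X_1|-x)^+$. It follows that
\begin{equation}
\label{max}
E\max_{j\le m}|X_j|=o(\log n),
\end{equation}
so $(\log n)EU_m$ is negligible.

The sample mean satisfies $\bar X_k=\hat\theta_k+M(\hat\theta_k-\mu)/k$. Since $\tau\ge k_0$, we have $E|\hat\theta_\tau-\theta|\le2E|\hat\theta_{k_0}-\theta|\to0$, and hence $E|\bar X_\tau-\theta|\to0$. Also $|\bar X_\tau-\bar X_{\tau-1}|\le2\max_{j\le m}|X_j|/k_0$, so $E|\bar X_{\tau-1}-\theta|\to0$ by (\ref{max}). Both limits are uniform in $\lambda$. Moreover $\sup_\lambda\Pr(|d|\le\delta)\to0$ as $\delta\to0$. As $S_k/k=\lambda-\bar X_k$, (\ref{lip}) shows that
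\begin{equation}
\label{approx}
E|y_{\tau-1}-y(nd^+)|,\quad E|y_\tau-y(nd^+)|,\quad E|L(nS_\tau^+/\tau)-L(nd^+)|
\end{equation}
are all negligible.

{\it Step 2: the cost of abandoning a good arm.} For $0<u<1/U_k$ we have $\log E'e^{uD_k}\le u^2V_k/(2-2uU_k)$. By the Chernoff bound for such variables (Boucheron, Lugosi and Massart 2013, Section 2.4), $D_k$ exceeds $q(x)=\sqrt{2xV_k}+xU_k$ with probability at most $e^{-x}$. Suppose $\tau=k<m$. Since $q$ is concave, $\ell_k\ge1$ and (\ref{stop}) holds,
$$E'(D_k-q(\ell_k))^+\le\int_{\ell_k}^\infty e^{-x}q'(x)\,dx\le e^{-\ell_k}q(\ell_k)\le\frac{kS_k}{n\log n}.$$
Combining this with (\ref{post})--(\ref{stop}) gives
$$nE[d^-\mid\mathcal F_k]\le\frac nk\,h(y_k)+\frac{S_k}{\log n}+O(|\lambda|/n).$$
Put $t=nS_k/k$. As $y(t)=y_k<S_k$, the first term equals $th(y_k)/S_k\le L(t)-y(t)$. For the second, $S_k=(M+k)E[d\mid\mathcal F_k]-M(\lambda-\mu)$ implies $E[S_\tau;\tau<m]\le E[d^+\tau]+O(1+|\lambda|)$. By (\ref{approx}),
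\begin{equation}
\label{loss}
nE[d^-;\tau<m]\le E\big[L(nd^+)-y(nd^+)\big]+\frac{E[d^+\tau]}{\log n}+\text{negligible terms}.
\end{equation}

{\it Step 3: the cost of sampling a bad arm.} In view of (\ref{loss}), it remains to prove
\begin{equation}
\label{cost}
E[d^+\tau]\le\tfrac12s(\lambda)\log^2n+Ey(nd^+)+\text{negligible terms}.
\end{equation}
Write $E_P$ for expectation given $P$, and put
$$x=d\,E_P\tau,\qquad v=\sigma^2+d^2,\qquad Q=E_P\big[y_{\tau-1}+4(U_m+|\lambda|)\log n\big].$$
By Step 1, $E|Q-y(nd^+)|$ is negligible. Consider a $P$ with $d>0$. Wald's identity gives $E_PS_\tau=x$ and $E_PV_\tau=vx/d$. Either $\tau=k_0$, so that $S_\tau\le k_0U_m$, or (\ref{stop}) fails at time $\tau-1$. Therefore
\begin{equation}
\label{wald}
x\le E_P\sqrt{2\ell_{\tau-1}V_{\tau-1}}+Q.
\end{equation}
We shall use the elementary implication
\begin{equation}
\label{quad}
x\le\sqrt{\kappa x}+Q\quad\Longrightarrow\quad x\le(1+\epsilon)Q+\kappa/\epsilon\quad\text{for every }\epsilon\in(0,1].
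\end{equation}
By (\ref{wald}) and Jensen's inequality, its premise always holds with $\kappa=4(v/d)\log n$.

Fix $\epsilon\in(0,1)$ and take $\eta$ from Lemma~\ref{lem2}. Choose $\delta\in(0,1)$ so that, for all $\lambda$, we have $\Pr(|d|\le\delta)\le\epsilon$ and $s(\lambda-u)\le s(\lambda)+\epsilon$ for $0\le u\le\delta$. If $d\le1/n$ then $x\le1$. Three ranges of $d$ remain.

(a) $1/n<d\le\delta$. Put $\ell(d)=\log^+(nd^2\eta^{-1}\log n)$. Splitting according to whether $\tau-1\ge\eta/d^2$, we get
$$E_P\sqrt{2\ell_{\tau-1}V_{\tau-1}}\le\sqrt{2\ell(d)vx/d}+2\sqrt{v\eta\log n}\,/d.$$
If $\sigma^2\ge\eta$, the last term is at most $2(v/d)\sqrt{\log n}$. Add it to $Q$ and use (\ref{quad}) with $1$ in place of $\epsilon$ to obtain
$$x\le\big(2\ell(d)+4\sqrt{\log n}\big)v/d+2Q.$$
If $\sigma^2<\eta$, then $C<\eta$, and we use $x\le4(v/d)\log n+2Q$. The part $d^2$ of $v$ contributes only $O(\log n)$. By (\ref{stein}) and (\ref{tight}),
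\begin{align*}
E[x;1/n<d\le\delta]\le{}&(s(\lambda)+\epsilon)\int_{1/n}^1\big(2\ell(u)+4\sqrt{\log n}\big)\frac{du}u+4\epsilon\log^2n\\
&+2E[Q;0<d\le\delta]+O(\log n).
\end{align*}
The integral is $(\frac12+o(1))\log^2n$. Up to a negligible term, $E[Q;0<d\le\delta]\le\epsilon L(n)$.

(b) $\delta<d\le n$. Use (\ref{quad}) with $\kappa=4(v/d)\log n$. By (\ref{stein}),
$$E[\kappa;\delta<d\le n]\le4\log n\,\Big(Ed^++\int_\delta^ns(\lambda-u)\frac{du}u\Big).$$
For any $z\ge1$ the integral is at most $(\sup s)\log((|\lambda|+z)/\delta)+(\sup_{|w|\ge z}s(w))\log n$. Since $s$ vanishes at infinity, the contribution of $\kappa$ is negligible.

(c) $d>n$. Put $p_\pm=E_P(X_1-\lambda)^\pm$, so that $d=p_--p_+$. If $p_+>d$, then $x\le nd\le p_+p_-$. This contribution is negligible, because $X_2$ is either equal to $X_1$ or a fresh draw, and so
$$E[p_+p_-]=E[(X_1-\lambda)^+(X_2-\lambda)^-]\le E(X_1-\lambda)^+\,E(X_1-\lambda)^-=O(1+|\lambda|).$$
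If $p_+\le d$, then $E_P\sum_{j\le\tau}|X_j-\lambda|=(d+2p_+)E_P\tau\le3x$. Since $V_\tau\le U_m\sum_{j\le\tau}|X_j-\lambda|$, the Cauchy--Schwarz inequality gives the premise of (\ref{quad}) with $\kappa=12(\log n)E_PU_m$. Its expectation is negligible by (\ref{max}).

Ranges (b) and (c) together contribute at most $(1+\epsilon)EQ$ plus negligible terms. Adding (a), we obtain (\ref{cost}) with an extra error $O(\epsilon)(1+|\lambda|)T_n$, whose implied constant depends only on $M$ and $F$. As $\epsilon$ is arbitrary, (\ref{cost}) follows.
\end{proof}

\section{Lower bound for a single arm}
Fix $\lambda$, and let $\tau=\tau_n\le m$ be stopping times with risk $O(T_n)$. For fixed $\delta\in(0,1)$ the risk equals $I_1+I_2$, where
$$I_1=E[d\tau;\,0<d\le\delta],\qquad I_2=E[d\tau;\,d>\delta]+nE[d^-;\,\tau<m].$$
Each part accounts for one term of $\tilde J(\lambda)$.

\begin{lemma}
\label{lem3}
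$I_1\ge\frac12s(\lambda)\log^2n-o(T_n)$.
\end{lemma}
\begin{proof}
Along values of $n$ with $L(n)>\log^3n$ there is nothing to prove, so assume $L(n)\le\log^3n$. Let $\pi(P)$ be the probability that $\tau<m$ under independent sampling from $P$. The bound on the risk gives
\begin{equation}
\label{err}
E[d^-(P)\pi(P)]=O(n^{-1}\log^3n).
\end{equation}
Fix $\epsilon\in(0,1/7)$ and take $b,\eta$ from Lemma~\ref{lem2}. We restrict attention to those $P$ for which
$$\eta\le C\le1/\eta,\qquad n^{-1/2+\epsilon}\le d\le n^{-\epsilon}.$$
Let $t=t(P)$ be the smallest integer power of $1+\epsilon$ that is at least $(1+\epsilon)d/C$. It takes $O(\log n)$ values, all of which tend to zero. By (\ref{Cfacts}), for large $n$,
\begin{gather*}
d^-(P^t)\ge e^{-4bt}tC-d\ge\epsilon d/2,\\
{\rm KL}(P,P^t)=\int_0^t(t-u){\rm Var}_{P^u}(f)\,du\le e^{4bt}\frac{t^2C}2\le(1+\epsilon)^5\frac{d^2}{2C}.
\end{gather*}

Call $P$ {\it exceptional} if $d^-(P^t)\pi(P^t)>n^{\epsilon-1}/t$. For each fixed value of $t$, (\ref{quasi}), (\ref{err}) and Markov's inequality show that this inequality has probability $O(tn^{-\epsilon}\log^3n)$. Since $C/d\le(1+\epsilon)^2/t(P)$, summing over the values of $t$ gives
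\begin{equation}
\label{exc}
E[C/d;\ P\text{ exceptional}]=O(n^{-\epsilon}\log^4n).
\end{equation}

If $P$ is not exceptional, then $t\ge\eta d$ yields $\pi(P^t)\le2n^{\epsilon-1}/(\epsilon\eta d^2)$. Wald's identity and the data processing inequality give
$$E_P\tau\cdot{\rm KL}(P,P^t)\ge\pi(P)\log\frac1{\pi(P^t)}-\log2;$$
see Kaufmann, Capp\'e and Garivier (2016, Lemma 1). If $\pi(P)\ge1-\epsilon$, then, as $n^{1-\epsilon}d^2\ge n^\epsilon$, we conclude for large $n$ that
\begin{equation}
\label{each}
d\,E_P\tau\ge(1-7\epsilon)\frac{2C}d\log(n^{1-\epsilon}d^2).
\end{equation}
If $\pi(P)<1-\epsilon$, then $E_P\tau\ge\epsilon m$, and (\ref{each}) holds for large $n$ because $md^2\ge n^{2\epsilon}/(2\log n)$. Integrating (\ref{each}) with the help of (\ref{stein}), (\ref{tight}) and (\ref{exc}), we get
$$I_1\ge(1-7\epsilon)\int_{n^{-1/2+\epsilon}}^{n^{-\epsilon}}(s(\lambda-u)-\epsilon)\,2\log(n^{1-\epsilon}u^2)\frac{du}u-o(1).$$
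The integral equals $\frac12(s(\lambda)-\epsilon+o(1))((1-3\epsilon)^2-\epsilon^2)\log^2n$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

For $I_2$, fix $\epsilon\in(0,1)$ and define
\begin{gather*}
\mathcal A=\{d>\delta,\ \ S_k\le(1+\epsilon)dk+\log n\ \text{ for all }k\ge0\},\\
w=(1+\epsilon)d\,(M+\tau)+(1+4|\lambda|)\log n.
\end{gather*}
By the strong law of large numbers, $\mathcal A$ increases almost surely to $\{d>\delta\}$ as $n\to\infty$. Hence (\ref{scale}) gives
\begin{equation}
\label{offA}
E[L(nd^+);\mathcal A^c]\le\big(\Pr(0<d\le\delta)+o(1)\big)L(n).
\end{equation}

\begin{lemma}
\label{lem4}
$(1+\epsilon)I_2\ge E[\phi_{nd}(w);\mathcal A]-O(\log n)$.
\end{lemma}
\begin{proof}
By Jensen's inequality, deleting $D_k$ can only decrease the right side of (\ref{post}). Using (\ref{Gtail}) we obtain, for every $k\ge0$,
$$(M+k)E[d^-\mid\mathcal F_k]\ge h(S_k+4|\lambda|\log n)-O(n^{-2}).$$
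On $\mathcal A$ we have $S_\tau+4|\lambda|\log n\le w$ and $1/(M+\tau)\ge d/w$. Also, if $\tau=m$, then $ndh(w)/w\le nh(0)/m=O(\log n)$. Thus on $\mathcal A$,
$$n1_{\{\tau<m\}}E[d^-\mid\mathcal F_\tau]\ge\frac{nd\,h(w)}w-O(\log n).$$
The left side is nonnegative everywhere and has expectation $nE[d^-;\tau<m]$. Add $(1+\epsilon)d\tau=w-O(d+\log n)$ and integrate over $\mathcal A$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop1}(ii)]
Choose $\tau$ with risk at most $J(\lambda)+1$, which is $O(T_n)$ by part (i). Since $\phi_{nd}(w)\ge L(nd)$, Lemmas~\ref{lem3} and~\ref{lem4} and (\ref{offA}) give
$$J(\lambda)\ge\tfrac12s(\lambda)\log^2n+\frac{EL(nd^+)-\Pr(0<d\le\delta)L(n)}{1+\epsilon}-o(T_n).$$
Let $\epsilon$ and $\delta$ tend to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
The hypothesis implies that $F_i$ is nondegenerate and that $\Pr(Z_i>0)>0$. Under uniform discounting, (\ref{split}) is at least $(1-Km/n)(u_n+nv_n)$. By Theorem~\ref{thm1} and Proposition~\ref{prop1}, the strategy therefore satisfies
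$$u_n+nv_n\le\sum_jEJ_j(\lambda_j)+o(L_i(n)).$$
The left side is the sum over $j$ of the expected conditional risk of $\min(N_j,m)$ given the other arms, and each conditional risk is at least $J_j(\lambda_j)$. So the conditional risk of $\tau=\min(N_i,m)$ exceeds $J_i(\lambda_i)$ by a nonnegative amount with expectation $o(L_i(n))$. Every subsequence thus has a further subsequence along which this risk is $\tilde J_i(\lambda_i)+o(L_i(n))$ for almost every realization of the other arms. Fix such a subsequence and such a realization, and drop the subscript $i$.

Lemma~\ref{lem3} gives $I_2\le EL(nd^+)+o(L(n))$. Comparing this with Lemma~\ref{lem4}, and using (\ref{excess}), (\ref{scale}) and (\ref{offA}), we find
$$\limsup_n\frac1{L(n)}E\Big[\frac{(w-y(nd))^2}w;\ \mathcal A\Big]\le\epsilon\,E\max(1,d)+\Pr(0<d\le\delta).$$
Here $y(nd)\ge\min(1,d)L(n)/2$, while $w=(1+\epsilon)d\tau+O(d+\log n)$ and $\log n=o(L(n))$. As $\epsilon$ and $\delta$ are arbitrary, $d\tau/y(nd)\to1$ in probability on $\{d>0\}$. Since $y(nd)=o(m)$, we also get $\Pr(\tau=m,\,d>0)\to0$, so $\tau$ may be replaced by $N_i$. Integrating over the other arms proves the theorem.
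\end{proof}

\end{document}
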